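\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\arccoth}{arccoth}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal placement of Marine Protected Areas: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closing part of a coast to fishing trades catch against conservation. De Leenheer determined the best trade-off in a one-dimensional model with constant diffusion, recruitment and natural mortality, lethal boundaries, and a bounded harvesting rate. The objective is a weighted sum of the average yield and the average fish density at steady state. His theorem says that the optimal strategy is unique up to null sets. It closes one central interval if both the weight of the density and the length of the coast exceed explicit thresholds, and it closes nothing otherwise. All open locations are fished at the maximal rate. A short proof of this theorem, including the formula for the position of the reserve, is given here. Integration by parts against one explicit function expresses the loss incurred by any other strategy as the integral of a nonnegative quantity. Existence, uniqueness and the form of the optimal control follow together, without Pontryagin's maximum principle or a compactness argument.
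\end{abstract}

\section{Introduction}

A Marine Protected Area (MPA) restricts fishing in part of a habitat, and it is called a Marine Reserve if it excludes fishing altogether. Since fish cross its borders, an MPA affects the stock and the catch everywhere, and choosing its position is a problem of optimal control. Neubert \cite{neubert} took this view in maximizing the yield of a diffusing population with logistic growth. De Leenheer \cite{DL} considered an open population with constant recruitment, on an interval with lethal ends, and added a multiple of the average density to the yield. He solved this problem completely. A reserve is optimal exactly when the weight of the density exceeds the natural death rate and the coast is longer than a critical length. The reserve is then a single central interval, whose size is given by an implicit formula.

This paper gives a short, self-contained proof of that result (Theorem 5 of \cite{DL}, together with its Theorems 1 and 2), for the same measurable controls and all parameter values. A candidate control is written down along with a function $w$ that is negative inside the proposed reserve and positive almost everywhere outside it. One identity involving $w$ then compares the candidate with every other control.

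The proof in \cite{DL} is the only earlier one known to the author, and the present one differs from it in three ways. First, \cite{DL} works with necessary conditions. It therefore needs an existence theorem for optimal controls and Pontryagin's maximum principle, and it has to exclude abnormal multipliers and singular arcs. These steps disappear when a sufficient condition is used. Secondly, necessary conditions require finding \emph{all} solutions of the adjoint problem, which \cite{DL} does by phase plane analysis and a proof of symmetry. Here \emph{one} solution is enough, and it can be taken to be even from the start. Finally, the longest calculation in \cite{DL} shows that a piecewise defined hitting time is increasing, so that the equation locating the reserve has only one root. Here every root produces the unique optimal control, so there cannot be two.

The ingredients have precedents. The function $w$ is a rescaling of the switching function of \cite{DL}. Certifying global optimality by an adjoint function is the classical idea behind the sufficiency theorems of Mangasarian \cite{mangasarian} and of Leitmann and Stalford \cite{LS}. An exact comparison of two potentials by self-adjointness, similar to the one below, occurs in the proof of \cite[Lemma 2.2]{BMV}. Gluing explicit solutions at a free boundary and then verifying optimality is standard in optimal stopping, and Dupuis and Wang \cite{DW} treat an equation of the same type as the one for $w$ in this way. The contribution here is to show that these ideas reduce the reserve problem to a few lines of calculus. No result from these papers is used in the proofs.

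\section{Model and problem formulation}

In the model of \cite{DL}, the fish density $U$ on a coast of length $L$ obeys
$$
U_T=DU_{XX}+R-\mu U-H(X)U,\qquad U(\pm L/2,T)=0.
$$
The positive constants $D$, $R$ and $\mu$ describe diffusion, recruitment and natural death. The harvesting rate $H(X)\in[0,\bar H]$ is chosen to maximize the spatial average of $HU+QU$ at steady state, where $Q\geq0$ is a given weight. Set
\begin{equation}\label{scale}
u=\mu U/R,\qquad (x,l)=\sqrt{\mu/D}\,(X,L),\qquad (h,\bar h,q)=(H,\bar H,Q)/\mu .
\end{equation}
The parameters $l>0$, $\bar h>0$ and $q\geq 0$ are fixed from now on.

A \emph{control} is a measurable function $h:[-l/2,l/2]\to[0,\bar h]$, and controls that agree almost everywhere (a.e.) are identified. The steady state solves
\begin{equation}\label{state}
u''=(1+h)u-1,\qquad u(\pm l/2)=0.
\end{equation}
Throughout, a solution of a second order equation is a $C^1$ function with absolutely continuous derivative that satisfies the equation a.e. A control is \emph{optimal} if it maximizes
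\begin{equation}\label{cost}
j(h)=\av{(q+h)u},\qquad\text{where }\av{f}:=\frac1l\int_{-l/2}^{l/2}f(x)\,dx .
\end{equation}
In \cite{DL} a control is called admissible if \eqref{state} has a nonnegative solution. By the following standard fact, every control is admissible and $j$ is well defined.

\begin{lemma}\label{positive}
For every control $h$, problem \eqref{state} has exactly one solution $u_h$, and $u_h>0$ on $(-l/2,l/2)$.
\end{lemma}

\begin{proof}
If $z''=(1+h)z$ and $z(\pm l/2)=0$, then integration by parts gives $\av{(z')^2+(1+h)z^2}=0$, so $z=0$. Hence, for the initial value problem $u''=(1+h)u-1$, $u(-l/2)=0$, $u'(-l/2)=v$, the affine map $v\mapsto u(l/2)$ is injective. It therefore has exactly one zero.

Suppose that $u_h\leq0$ at some interior point. Then $u_h$ attains a nonpositive minimum at an interior point. Near that point $u_h<1/(1+\bar h)$, so $u_h''<0$ a.e. Thus $u_h$ is strictly concave near an interior minimum, which is impossible.
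\end{proof}

\section{A sufficient condition for optimality}

\begin{lemma}\label{verify}
Let $h^*$ be a control, and let $w$ solve
\begin{equation}\label{adjoint}
w''=(1+h^*)w+q-1,\qquad w(\pm l/2)=1.
\end{equation}
Assume that for a.e.\ $x$,
\begin{equation}\label{sign}
\text{either}\quad w(x)>0\text{ and }h^*(x)=\bar h,\qquad\text{or}\quad w(x)<0\text{ and }h^*(x)=0.
\end{equation}
Then $h^*$ is optimal, and it is the only optimal control.
\end{lemma}

\begin{proof}
Let $h$ be any control. Both $u_h$ and $1-w$ vanish at $\pm l/2$, so integrating by parts twice gives $\av{(1-w)u_h''+w''u_h}=0$. By \eqref{state} and \eqref{adjoint},
$$
(1-w)u_h''+w''u_h=(q+h)u_h-(1-w)+(h^*-h)\,w\,u_h .
$$
Therefore $j(h)=\av{1-w}-\av{(h^*-h)\,w\,u_h}$, and in particular $j(h^*)=\av{1-w}$. Since $0\leq h\leq\bar h$, condition \eqref{sign} implies that $(h^*-h)w\geq0$ a.e. Thus
\begin{equation}\label{loss}
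j(h^*)-j(h)=\av{\,|h^*-h|\,|w|\,u_h}.
\end{equation}
By \eqref{sign} and Lemma \ref{positive}, $|w|\,u_h>0$ a.e. So the right-hand side is positive unless $h=h^*$ a.e.
\end{proof}

\begin{remark}{\bf (Meaning of $w$)}
In the notation of \cite{DL}, $w=1+l\lambda_2$, and \eqref{adjoint} is the adjoint equation. One can think of $1-w(x)$ as the value of a fish left in the water at $x$, while a caught fish is worth $1$. Condition \eqref{sign} prescribes fishing where the second value is the larger one.
\end{remark}

\section{Solving the adjoint equation}

It remains to exhibit one pair $(h^*,w)$ satisfying \eqref{adjoint} and \eqref{sign}. Put
\begin{equation}\label{kc}
k=\sqrt{1+\bar h},\qquad c=\frac{q-1}{q+\bar h}<1,\qquad\text{so that}\qquad \frac{k^2c}{1-c}=q-1 .
\end{equation}
If $q\leq1$, then $c\leq 0$, and we set $l_{\min}=+\infty$. If $q>1$, then $0<c<1$, and we set
\begin{equation}\label{lmin}
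l_{\min}=\frac2k\arccosh\frac1c=\frac2k\arctanh\sqrt{1-c^2}.
\end{equation}
This is the critical length of \cite{DL}, because $1-c^2=(\bar h+1)(\bar h+2q-1)/(\bar h+q)^2$. For every $q\geq 0$, the inequality $l\leq l_{\min}$ is equivalent to $c\cosh(kl/2)\leq1$.

\subsection{The case $l\leq l_{\min}$.}

Take $h^*=\bar h$ and
$$
w(x)=\frac1{1-c}\left(\frac{\cosh (kx)}{\cosh(kl/2)}-c\right).
$$
Then $w(\pm l/2)=1$, and $w''=k^2w+q-1$ by \eqref{kc}. For $x\neq0$ we have $\cosh(kx)>1\geq c\cosh(kl/2)$, so $w(x)>0$. By Lemma \ref{verify}, $\bar h$ is the unique optimal control.

\subsection{The case $l>l_{\min}$.}

Here $q>1$. For $0<b<l/2$, let $h_b(x)=0$ if $|x|\leq b$ and $h_b(x)=\bar h$ otherwise, and define
$$
w_b(x)=
\begin{cases}
(q-1)\left(\dfrac{\cosh x}{\cosh b}-1\right),& |x|\leq b,\\[3mm]
\dfrac{q-1}{k^2}\Big(\cosh\big(k(|x|-b)\big)-1+k\tanh (b)\sinh\big(k(|x|-b)\big)\Big),& |x|\geq b.
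\end{cases}
$$
At $x=\pm b$ both pieces vanish and have slope $\pm(q-1)\tanh b$, so $w_b$ is $C^1$. The first piece solves $w''=w+q-1$ and is negative for $|x|<b$. The second solves $w''=k^2w+q-1$ and is positive for $|x|>b$. Hence $(h_b,w_b)$ satisfies \eqref{adjoint} and \eqref{sign} as soon as $w_b(l/2)=1$. Since $1+k^2/(q-1)=1/c$, this last condition reads
\begin{equation}\label{edge}
\cosh\big(k(l/2-b)\big)+k\tanh (b)\sinh\big(k(l/2-b)\big)=\frac1c .
\end{equation}
The left-hand side equals $\cosh(kl/2)>1/c$ at $b=0$, and it equals $1<1/c$ at $b=l/2$. By continuity, \eqref{edge} has a root in $(0,l/2)$. For every such root, Lemma \ref{verify} shows that $h_b$ is the unique optimal control. Different values of $b$ give different controls, so there is only one root.

\medskip
The two cases together prove the main result.

\begin{theorem}[De Leenheer \cite{DL}]\label{main}
Let $l>0$, $\bar h>0$ and $q\geq0$. Problem \eqref{state}--\eqref{cost} has an optimal control $h^*$, unique up to null sets.
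\begin{itemize}
\item If $q\leq1$, or if $q>1$ and $l\leq l_{\min}$, then $h^*=\bar h$ on $[-l/2,l/2]$.
\item If $q>1$ and $l>l_{\min}$, then \eqref{edge} has exactly one root $b^*$ in $(0,l/2)$, and
$$
h^*(x)=\begin{cases}0,& |x|\leq b^*,\\ \bar h,& b^*<|x|\leq l/2.\end{cases}
$$
\end{itemize}
The optimal density is the unique solution of \eqref{state} with $h=h^*$, and it is positive on $(-l/2,l/2)$.
\end{theorem}

In the first case, substitution in \eqref{state} shows that this density is $k^{-2}\big(1-\cosh(kx)/\cosh(kl/2)\big)$.

In the second case, \cite{DL} describes the edge of the reserve by two functions $T_s$ and $T_0$ of a shooting parameter $\lambda_0>0$. To state them, put
$$
\lambda=\frac{kl\lambda_0}{q+\bar h},\qquad \lambda_-=\sqrt{1-c^2},\qquad \lambda_+=\sqrt{1-c^2+k^2c^2},
$$
and let $r=\sqrt{\lambda^2-1+c^2}$ when $\lambda>\lambda_-$. As functions of $\lambda$, they are
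\begin{equation}\label{Ts}
T_s(\lambda)=\frac1k
\begin{cases}
\arctanh\lambda-\arccosh\big(c/\sqrt{1-\lambda^2}\,\big),&\lambda_-<\lambda<1,\\
-\ln c,&\lambda=1,\\
\arccoth\lambda-\arcsinh\big(c/\sqrt{\lambda^2-1}\,\big),&1<\lambda<\lambda_+,
\end{cases}
\end{equation}
and
$$
T_0(\lambda)=
\begin{cases}
k^{-1}\arctanh\lambda,&0<\lambda\leq\lambda_-,\\
T_s(\lambda)+\arctanh\big(r/(kc)\big),&\lambda_-<\lambda<\lambda_+,\\
+\infty,&\lambda\geq\lambda_+.
\end{cases}
$$
That description follows from \eqref{edge} by a change of variable, which is carried out in Appendix A.

\begin{corollary}\label{original}
Assume that $q>1$ and $l>l_{\min}$. The equation $T_0(\lambda)=l/2$ has exactly one solution $\bar\lambda>0$. It lies in $(\lambda_-,\lambda_+)$, and $b^*=l/2-T_s(\bar\lambda)$.
\end{corollary}

\section{Discussion}

Undoing the scaling \eqref{scale}, and writing $K=\sqrt{(\bar H+\mu)/D}$, turns Theorem \ref{main} into the following rule.
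\begin{enumerate}
\item If $Q\leq\mu$, the whole coast is fished at rate $\bar H$.
\item If $Q>\mu$, the same is true as long as
$$
L\leq L_{\min}=\frac2K\arccosh\frac{Q+\bar H}{Q-\mu}.
$$
On a longer coast the interval $[-B,B]$ is closed and the rest is fished at rate $\bar H$, where $B$ is the only root in $(0,L/2)$ of
$$
\cosh\big(K(L/2-B)\big)+\sqrt{1+\bar H/\mu}\,\tanh\big(B\sqrt{\mu/D}\big)\sinh\big(K(L/2-B)\big)=\frac{Q+\bar H}{Q-\mu}.
$$
\end{enumerate}
The size of the reserve thus comes from one equation, with no auxiliary parameter. In addition, \eqref{loss} gives the exact cost of any departure from the optimal strategy, such as moving the reserve or splitting it in two.

The reason a direct comparison works is that the problem is linear in the density $u$ and the catch $y=hu$. It asks for the maximum of $\av{y+qu}$ subject to $-u''+u+y=1$, $u(\pm l/2)=0$ and $0\leq y\leq\bar hu$. The function $1-w$ acts as a dual solution of this linear program, and \eqref{loss} is the complementary slackness identity. With the logistic growth of \cite{neubert} this linearity is lost, and no claim is made here about that model.

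\appendix
\renewcommand\thesection{Appendix \Alph{section}}

\section{Proof of Corollary \ref{original}}

If $\lambda\leq\lambda_-$, then $T_0(\lambda)\leq l_{\min}/2<l/2$ by \eqref{lmin}. So only $\lambda\in(\lambda_-,\lambda_+)$ needs to be considered. On this interval $r$ increases from $0$ to $kc$. Hence $\lambda\mapsto b:=\arctanh\big(r/(kc)\big)$ is a bijection onto $(0,\infty)$, and $T_0(\lambda)=T_s(\lambda)+b$.

For $\lambda\neq1$, the two inverse hyperbolic functions in \eqref{Ts} equal
$$
\ln\frac{1+\lambda}{\sqrt{|1-\lambda^2|}}\qquad\text{and}\qquad\ln\frac{c+r}{\sqrt{|1-\lambda^2|}}
$$
respectively, and for $\lambda=1$ we have $r=c$. In all three cases, therefore, $e^{kT_s(\lambda)}=(1+\lambda)/(c+r)$.

Since $k\tanh b=r/c$, the substitution $z=e^{ks}$ turns the equation
\begin{equation}\label{width}
\cosh(ks)+k\tanh(b)\sinh(ks)=1/c
\end{equation}
into $(c+r)z^2-2z+c-r=0$, whose roots are $(1\pm\lambda)/(c+r)$. This quadratic takes the value $2c-2<0$ at $z=1$, so $1$ lies strictly between the roots. Thus $s=T_s(\lambda)$ is positive, and it is the only positive solution of \eqref{width}.

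Consequently, $T_s(\lambda)+b=l/2$ holds if and only if $s=l/2-b$ is a positive solution of \eqref{width}. This says that $b$ is a root of \eqref{edge} in $(0,l/2)$, that is, $b=b^*$ by Theorem \ref{main}. Exactly one $\lambda$ corresponds to this value of $b$. \qed

\end{document}
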